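\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Dist}{Dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\wn}[1]{\| #1 \|_{\sf w}}
\newcommand{\wi}[2]{\langle #1,#2\rangle_{\sf w}}
\newcommand{\lt}[1]{\| #1 \|_{L^2}}
\newcommand{\emphh}[1]{\textbf{\emph{#1}}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\emphh{#1}}\ }

\title{Optimal linear transformers anneal their preconditioner\\ with depth for in-context learning}
\author{Claude}
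\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahn, Cheng, Daneshmand and Sra showed that the best single layer of linear attention for in-context regression takes one gradient step, preconditioned by a regularized inverse of the data covariance $\Sigma$. Their multi-layer results cover only problems that are isotropic after a change of basis, and beyond two layers they concern critical points. We ask: \emph{What is the global minimum at depth $L$ for an arbitrary $\Sigma$?} For their sparse architecture and $n$ examples, the answer is governed by the scalar recursion $r_0=\tr\Sigma$, $r_{\ell+1}=\tr(\Sigma^{-1}+\frac{n}{r_\ell}I)^{-1}$. As an effective dimension grows, no weights have loss below $(1-o(1))r_L$. Gradient descent preconditioned by $(\Sigma+\frac{r_\ell}{n}I)^{-1}$ in layer $\ell$ attains $r_L$ within a constant factor for every $\Sigma$, and within $1+o(1)$ for a class of spectra that includes power laws. With $L-1$ extra embedding coordinates, the factor is $1+o(1)$ for every $\Sigma$. All bounds are non-asymptotic and free of the ambient dimension and the condition number. For power laws we find the minimum loss with its exact constant, prove that every near-minimizer uses these preconditioners up to scaling, and show that the depth needed to reach the order of the Bayes risk is $\Theta(\log\log n)$.
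\end{abstract}

\section{Introduction}

A transformer trained on random regression problems can solve a new problem from the examples in its prompt \citep{garg}. One explanation is that its layers carry out gradient descent \citep{oswald}. \citet{ahn} supported this explanation by studying the training loss of linear transformers. Their main theorem treats one layer, $n$ examples $x^{(i)}\sim\N(0,\Sigma)$, and a task vector $w_\star\sim\N(0,I)$. It says that the loss is minimized by one gradient step with the preconditioner
\begin{equation}\label{eq:ahn}
\Big(\tfrac{n+1}{n}\,\Sigma+\tfrac{\tr\Sigma}{n}\,I\Big)^{-1}.
\end{equation}
The second term is a regularizer. It suppresses the directions that one step cannot estimate from $n$ examples.

This effect is absent from their multi-layer theorems. Those assume $w_\star\sim\N(0,\Sigma^{-1})$, which makes all directions equally important, and at general depth they exhibit approximate critical points with preconditioners proportional to $\Sigma^{-1}$. We return to the data distribution behind \eqref{eq:ahn} and study \emph{the global minimum at every depth}. The resulting rule is simple. The numerator $\tr\Sigma$ in \eqref{eq:ahn} is the loss of a transformer with no layers. In a deep model, each layer should replace it by \emph{the loss left over by the preceding layers}. So the regularization is annealed as depth grows.

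\medskip\noindent\emphh{Summary of our main results.} Let $r_\ell$ be the sequence in the abstract.
\begin{list}{$\blacktriangleright$}{\leftmargin=1.5em}
\item Under the sparsity condition of \citet{ahn}, and when the effective dimension of \eqref{eq:ahn} is large compared with $L^2$, the global minimum at depth $L$ has the order of $r_L$ for every $\Sigma$ (Theorem~\ref{thm:main}). It is asymptotically equal to $r_L$ if successive layers have well separated effective dimensions, or if the embedding has $L-1$ spare coordinates. Theorem~\ref{thm:uniform} gives a version whose constants do not depend on $L$.
\item Under a spectral condition, a loss close to $r_L$ determines the preconditioner of every layer up to scaling (Theorem~\ref{thm:weights}). We do not assume that the weights are symmetric, bounded, or commute with $\Sigma$.
\item For eigenvalues $\lambda_j=j^{-\alpha}$, the global minimum is asymptotic to an explicit constant times $n^{-(\alpha-1)(1-(1-1/\alpha)^L)}$ (Corollary~\ref{cor:power}).
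\item Without the sparsity condition, the lower bound holds with $r_{(3^L-1)/2}$, and wide multi-head models attain it (Theorem~\ref{thm:full}).
\end{list}

\subsection{Related works}

The one-layer optimum was also studied by \citet{zhang} and \citet{mahankali}. \citet{wu} give dimension-free risk bounds for one layer, including power-law spectra. For deep models, the closest global result is that of \citet{gatmirya}. They tie the weights across layers and show that the optimal preconditioner is near $\Sigma^{-1}$ when $n$ is large compared with the dimension; see also \citet{huang} and \citet{ott}. \citet{bordelon} derive scaling laws for deep linear attention. For a fixed anisotropic covariance they focus on contexts much longer than the dimension, where one layer is enough, and their depth laws concern randomly rotated covariances. Our results allow any relation between $n$ and the dimension, and optimize over a separate matrix in each layer. Lower bounds on depth through polynomial degree appear in \citet{gatmiryb}. \citet{dutta} add memory to linear transformers to implement general first-order methods.

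The recursion for $r_\ell$ is not new. It is the state evolution of Bayes approximate message passing (AMP) with a Gaussian prior \citep{donoho,bayati}. For $\Sigma=I$ it gives the optimal average-case rate under the Marchenko--Pastur law \citep{pedregosa}. \citet{celentano} prove that Bayes AMP is optimal among first-order methods when the sample size and dimension grow proportionally. For rank-one matrix estimation, it is also optimal among low-degree polynomials \citep{montanari,li,fu}. \citet{reeves} gives dimension-free Gaussian couplings for first-order methods. What we need is a comparison at each degree, with \emph{relative} error, for spectra on which the loss falls by a power of $n$ in every layer. It must also be uniform over weights that depend on $n$ without any bound. We prove such a comparison directly.

Our proofs borrow several ideas. The lower bound is a dual certificate in the spirit of \citet{sohn}, built from self-avoiding walks \citep[cf.][]{hopkins} and Thomson's principle for electrical networks \citep{lyons}. The upper bound uses Wick products \citep{janson} in the role played by non-backtracking trees in \citet{blm}. Decreasing a ridge penalty along the iterations is a classical device; see, e.g., \citet{tarres}.

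\section{Setting: linear transformers over anisotropic regression}\label{sec:setting}

\step{Data distribution.}
Let $\Sigma\succ0$ have eigenvalues $\lambda_1,\dots,\lambda_d$. Draw $x^{(1)},\dots,x^{(n+1)}\sim\N(0,\Sigma)$ and $w_\star\sim\N(0,I_d)$ independently, and put $y^{(i)}=\langle w_\star,x^{(i)}\rangle$. The input is
\[
Z_0=\begin{bmatrix}x^{(1)}&\cdots&x^{(n)}&x^{(n+1)}\\ y^{(1)}&\cdots&y^{(n)}&0\\ 0_m&\cdots&0_m&0_m\end{bmatrix}\in\R^{(d+1+m)\times(n+1)}.
\]
We call the last $m$ rows \emph{scratch rows}. The model of \citet{ahn} has $m=0$.

\step{Architecture and loss.}
With the mask $M=\mathrm{diag}(I_n,0)$, an $L$-layer linear transformer computes
\begin{equation}\label{eq:tf}
Z_{\ell+1}=Z_\ell+\tfrac1n P_\ell Z_\ell M Z_\ell^\top Q_\ell Z_\ell,\qquad \ell=0,\dots,L-1.
\end{equation}
It predicts $\hat y=-[Z_L]_{d+1,n+1}$, and its in-context loss is $f=\E(\hat y-y^{(n+1)})^2$. We call it \emph{sparse} if
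\begin{equation}\label{eq:sparse}
P_\ell=\begin{bmatrix}0_{d\times d}&0\\0&V_\ell\end{bmatrix},\qquad
Q_\ell=-\begin{bmatrix}A_\ell&0\\0&0\end{bmatrix},\qquad A_\ell\in\R^{d\times d},\quad V_\ell\in\R^{(m+1)\times(m+1)}.
\end{equation}
For $m=0$ the scalar $V_\ell$ can be absorbed into $A_\ell$. Then \eqref{eq:sparse} is exactly the sparsity condition of \citet{ahn}, under which the forward pass is $L$ steps of preconditioned gradient descent. We write $f^\star_{L,m}$ for the infimum of $f$ over \eqref{eq:sparse}.

\step{A scalar recursion.}
Starting from $r_0=\tr\Sigma$, define
\begin{equation}\label{eq:rec}
\tau_\ell=\frac{r_\ell}{n},\qquad d_\ell=\sum_{j=1}^d\frac{\lambda_j}{\lambda_j+\tau_\ell},\qquad r_{\ell+1}=\tau_\ell\, d_\ell,
\end{equation}
and set $\tau_{-1}=\infty$. Here $\tau_\ell$ is the regularization of layer $\ell$, and $d_\ell$ is its \emph{effective dimension}. The map $r_\ell\mapsto r_{\ell+1}$ is strictly increasing and $r_1<r_0$, so $r_\ell$ and $\tau_\ell$ strictly decrease. Also $d_\ell/n=r_{\ell+1}/r_\ell$, and $\lambda_j\le r_0$ gives $d_0\ge n/(n+1)$. Hence
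\begin{equation}\label{eq:mono}
\tfrac12\le d_0\le d_1\le d_2\le\dots<n .
\end{equation}
Our errors are small when $d_0$ is large. For $\Sigma=I$ we have $d_0=nd/(n+d)$. If the $\lambda_j$ are the first $d$ terms of a fixed positive summable sequence, then $d_0\to\infty$ as $n,d\to\infty$.

\step{Goal: global minima at every depth.}
Table~\ref{tab} compares our results with those of \citet{ahn}. Throughout, $C_L$ denotes a constant that depends only on $L$.

\begin{table}[h]
\centering\small
\begin{tabular}{l|lll}
Results & $w_\star$ & Setting & Guarantees\\ \hline\hline
Ahn et al., Theorem 1 & $\N(0,I)$ & one layer & exact global minimizer\\
Ahn et al., Theorem 3 & $\N(0,\Sigma^{-1})$ & $L$ layers, sparse & approximate critical points\\ \hline
Theorems~\ref{thm:main}, \ref{thm:uniform} & $\N(0,I)$ & $L$ layers, sparse & matching bounds on the minimum\\
Theorem~\ref{thm:weights} & $\N(0,I)$ & $L$ layers, sparse & weights of near-minimizers\\
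Theorem~\ref{thm:full} & $\N(0,I)$ & $L$ layers, wide multi-head & matching bounds on the minimum\\ \hline\hline
\end{tabular}
\caption{Results for $x^{(i)}\sim\N(0,\Sigma)$. By Remark~\ref{rem:prior}, ours extend to any prior $\N(0,\Omega)$ with $\Omega\succ0$.}\label{tab}
\end{table}

\begin{remark}[\emphh{Other priors}]\label{rem:prior}
If $w_\star\sim\N(0,\Omega)$, the substitution $x\mapsto\Omega^{1/2}x$ reduces the problem to ours with covariance $\Omega^{1/2}\Sigma\Omega^{1/2}$. In the original coordinates, the preconditioners below become $(\Sigma+\tau_\ell\Omega^{-1})^{-1}$. They are multiples of $\Sigma^{-1}$ only when $\Omega\propto\Sigma^{-1}$.
\end{remark}

\section{The global optimum for a multi-layer transformer}

Our main result bounds the loss of all sparse transformers from below and gives weights that meet the bound.

\begin{theorem}[\textbf{Any depth; non-isotropic data}]\label{thm:main}
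Let $\Sigma\succ0$ and $n,L\ge1$.
\begin{enumerate}
\item[(a)] Every sparse $L$-layer transformer, with any number of scratch rows, satisfies
\[
f\ \ge\ \Big(1-\frac{2L^2}{d_0}\Big)\,r_L .
\]
\item[(b)] With no scratch rows, the weights $V_\ell=1$ and
\begin{equation}\label{eq:opt}
A_\ell=\Big(1-\frac{\tau_\ell}{\tau_{\ell-1}}\Big)(\Sigma+\tau_\ell I)^{-1}
\end{equation}
satisfy $f\le(1+C_L\sqrt{\epsilon_L})\,r_L$, where $\epsilon_L=\max\big\{\frac1{d_0},\frac{d_0}{d_1},\dots,\frac{d_{L-2}}{d_{L-1}}\big\}\le2$.
\item[(c)] With $L-1$ scratch rows, the weights $A_\ell=(\Sigma+\tau_\ell I)^{-1}$ and suitable $V_\ell$ satisfy $f\le(1+C_L/\sqrt{d_0})\,r_L$.
\end{enumerate}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:lower}, and parts (b) and (c) in Appendix~\ref{app:upper}. For fixed $L$ and any sequence of problems, the theorem gives
\[
f^\star_{L,0}\sim r_L\quad\text{if }\epsilon_L\to0,\qquad\qquad f^\star_{L,L-1}\sim r_L\quad\text{if }d_0\to\infty .
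\]
The preconditioners have the following features.
\begin{list}{$\bullet$}{\leftmargin=1.5em}
\item The first one is $A_0=(\Sigma+\frac{\tr\Sigma}{n}I)^{-1}$, which agrees with \eqref{eq:ahn} within a factor $1+1/n$.
\item Layer $\ell$ works on about $d_\ell$ directions and multiplies the loss by $d_\ell/n$. As the loss falls, later layers can afford more directions.
\item The weights \eqref{eq:opt} do not depend on $L$. So when $\epsilon_L\to0$, one network is asymptotically optimal at all its intermediate depths.
\end{list}
There is a heuristic reading of \eqref{eq:rec}. After $\ell$ layers the unexplained part of a label has variance $r_\ell$. If it were fresh noise, each coordinate of $\Sigma^{1/2}w_\star$ could be observed with variance $\tau_\ell$, and the posterior variances would sum to $r_{\ell+1}$. The proof has to account for the reuse of the same examples in all layers, and to exclude any gain from the resulting correlations.

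\subsection{Constants that do not depend on depth}

At the price of a constant factor in the context length, the dependence on $L$ disappears. Write $r_\ell(\nu)$ and $\tau_\ell(\nu)$ for the sequences \eqref{eq:rec} with $n$ replaced by a real number $\nu>0$.

\begin{theorem}\label{thm:uniform}
There is an absolute constant $C\ge1$ such that, for all $\Sigma\succ0$, $n\ge1$ and $1\le L\le d_0/C$, the weights \eqref{eq:opt} built from $\tau_\ell(n/C)$ have $f\le2r_L(n/C)$. If also $L\le\frac12\sqrt{d_0}$, then
\[
\tfrac12\,r_L(n)\ \le\ f^\star_{L,0}\ \le\ 2\,r_L(n/C).
\]
\end{theorem}

The proof is in Appendix~\ref{app:uniform}.

\section{The weights of near-optimal transformers}

We next show that these preconditioners are forced. For nonzero vectors in an inner product space, let $\Dist(u,v)=\min_{c\in\R}\|u-cv\|/\|u\|$. This is the sine of the angle between the two lines, so it is symmetric. Set it to $1$ if $u$ or $v$ is zero. For matrices we use the Frobenius norm, as \citet{ahn} do in their experiments. Let
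\[
D_\ell=\Sigma(\Sigma+\tau_\ell I)^{-1},\qquad \rho_L=\prod_{\ell=0}^{L-1}\frac{\tr D_\ell^2}{\tr D_\ell}\in(0,1).
\]

\begin{theorem}[\textbf{Near-minimizers}]\label{thm:weights}
Suppose that a sparse $L$-layer transformer, with any number of scratch rows, has $f\le(1+\delta)r_L$ for some $\delta\ge0$. Then for every $\ell<L$,
\[
\Dist\big(\Sigma^{1/2}A_\ell\Sigma^{1/2},\,D_\ell\big)^2\ \le\ \frac{C_L}{\rho_L}\Big(\delta+\frac1{\sqrt{d_0}}\Big).
\]
\end{theorem}

Thus, when the right side is small, $A_\ell$ is close to a multiple of $(\Sigma+\tau_\ell I)^{-1}$ in whitened coordinates. The proof, in Appendix~\ref{app:weights}, first shows that the highest-degree part of the prediction is nearly determined. That part is a product of all the $A_\ell$, and we recover its factors one at a time.

\subsection{Power-law covariances}

For power-law spectra, $\epsilon_L\to0$ and $\rho_L$ stays bounded below. We therefore obtain sharp results with no scratch rows.

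\begin{corollary}\label{cor:power}
Let $\lambda_j=j^{-\alpha}$ with $\alpha>1$, and let $d\ge2n$. Put $\vartheta=1-1/\alpha$ and $\kappa=\frac{\pi/\alpha}{\sin(\pi/\alpha)}$, and let $\zeta(\alpha)=\sum_{j\ge1}j^{-\alpha}$.
\begin{enumerate}
\item[(a)] For fixed $L$ and $n\to\infty$,
\[
f^\star_{L,0}=(1+o(1))\ \zeta(\alpha)^{\vartheta^L}\big(\kappa^\alpha n^{1-\alpha}\big)^{1-\vartheta^L}.
\]
The weights \eqref{eq:opt} have loss $(1+o(1))f^\star_{L,0}$. Any sparse weights with such a loss satisfy $\Dist(\Sigma^{1/2}A_\ell\Sigma^{1/2},D_\ell)\to0$ for all $\ell<L$.
\item[(b)] For $n\ge n_0(\alpha)$ and all $L\ge1$, we have $f^\star_{L,0}\asymp n^{-(\alpha-1)(1-\vartheta^L)}$, and the Bayes risk is $\asymp n^{-(\alpha-1)}$. The implied constants depend only on $\alpha$. Hence $f^\star_{L,0}$ is within a constant factor of the Bayes risk if and only if
\[
L\ \ge\ \frac{\log\log n}{\log(1/\vartheta)}-O(1).
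\]
\end{enumerate}
\end{corollary}

See Appendix~\ref{app:power} for the proof. For $\alpha=2$, the best losses of one, two and three layers have orders $n^{-1/2}$, $n^{-3/4}$ and $n^{-7/8}$.

In this regime different layers need different preconditioners. For $s<\ell$ we have $\langle D_s,D_\ell\rangle\le d_s$, so the cosine between $D_s$ and $D_\ell$ is $O(\sqrt{d_s/d_\ell})\to0$. By part (a), no choice $A_\ell=a_\ell A$ with a common matrix $A$ is asymptotically optimal once $L\ge2$. This excludes looped transformers. The choice $A_\ell=a_\ell\Sigma^{-1}$ does not even have vanishing loss. Its whitened error map has a rotation-invariant law and fixes a subspace of dimension $d-n$, so its loss is at least $(1-n/d)\tr\Sigma$.

\section{Multi-layer transformers beyond sparse parameters}

We now allow arbitrary $P_\ell,Q_\ell$. We also allow several heads, which means that the update in \eqref{eq:tf} is summed over several pairs $(P,Q)$. The same recursion applies, but it advances faster.

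\begin{theorem}\label{thm:full}
Let $\Sigma\succ0$, $n,L\ge1$ and $K=(3^L-1)/2$. Every $L$-layer linear transformer, with arbitrary weights and any number of heads and scratch rows, has $f\ge(1-2K^2/d_0)\,r_K$. With sufficiently many heads and scratch rows, depending only on $d$ and $L$, some weights have $f\le(1+C_L/\sqrt{d_0})\,r_K$.
\end{theorem}

The proof is in Appendix~\ref{app:full}. For $L=1$ we have $K=L$, in agreement with the fact that the one-layer minimizer of \citet{ahn} is sparse.

\section{Discussion}

We extended the one-layer optimality theorem to every depth for an arbitrary covariance. Unlike that theorem, our statements carry error terms, and they are informative only when $d_0$ is large compared with a function of $L$. We mention two questions that we do not settle.

\medskip\noindent\textbf{Remaining gaps.} Without scratch rows, and when $\epsilon_L$ is not small, we determine the minimum only up to a constant factor. For a single head with unrestricted weights and $m=0$, we only place it between $(1-o(1))r_{(3^L-1)/2}$ and $C_Lr_L$.

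\medskip\noindent\textbf{Training.} Our results describe minimizers of the population loss. It remains to be seen whether gradient-based training finds the annealed preconditioners.

\appendix

\section{Proof of the lower bound}\label{app:lower}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\lt{u}=(\E|u|^2)^{1/2}$, and $\e_j$ for a coordinate vector. The symbol $\lesssim$ hides a constant that depends only on $L$.

\subsection{Rewriting the loss function}\label{app:rewrite}

After a rotation, $\Sigma$ is diagonal. Let $G\in\R^{n\times d}$ have rows $n^{-1/2}(\Sigma^{-1/2}x^{(i)})^\top$, so its entries are independent $\N(0,1/n)$. Put
\[
\theta=\Sigma^{1/2}w_\star\sim\N(0,\Sigma),\quad y=G\theta,\quad S=G^\top G,\quad \bar x=\Sigma^{-1/2}x^{(n+1)},\quad B_\ell=\Sigma^{1/2}A_\ell^\top\Sigma^{1/2}.
\]
If the prediction is $\langle\bar x,\hat\theta\rangle$ for a function $\hat\theta$ of $(G,y)$, then $f=\E|\theta-\hat\theta|^2$.

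A sparse layer leaves the first $d$ rows $X$ of its input unchanged. Say that a row vector $v\in\R^{1\times(n+1)}$ has \emph{context part} $q\in\R^n$ if its first $n$ entries are $\sqrt n\,q^\top$. The label row of $Z_0$ has context part $y$. For such $v$,
\begin{equation}\label{eq:layer}
\tfrac1n\,vMX^\top A_\ell X=\Big[\ \sqrt n\,(GB_\ell G^\top q)^\top,\ \ \langle\bar x,B_\ell G^\top q\rangle\ \Big].
\end{equation}
Layer $\ell$ applies \eqref{eq:layer} to the last $m+1$ rows, mixes the results by $V_\ell$, and subtracts them from those rows. By induction the prediction is $\langle\bar x,\hat\theta\rangle$, where $\hat\theta$ is a linear combination, with deterministic coefficients, of the vectors
\begin{equation}\label{eq:words}
B_{\ell_k}S\cdots B_{\ell_2}S\,B_{\ell_1}G^\top y,\qquad 0\le\ell_1<\dots<\ell_k<L .
\end{equation}
These have total degree at most $2L$ in $(G,y)$. So Theorem~\ref{thm:main}(a) follows from the next result.

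\subsection{A lower bound for all polynomial estimators}

\begin{proposition}\label{prop:lower}
Let $K\ge1$, and let $\hat\theta$ be a polynomial in $(G,y)$ of total degree at most $2K$. Then $\E|\theta-\hat\theta|^2\ge(1-2K^2/d_0)\,r_K$.
\end{proposition}

\begin{proof}
We correlate the error with polynomials indexed by paths.

\step{1. Reduction to estimators linear in $y$.}
Fix $G$ and project $\hat\theta(G,G\theta)$ orthogonally onto the linear functions of $\theta$. This projection fixes $\theta$, so it does not increase the loss. By Gaussian integration by parts its result is $HG\theta$, where $H=\E_\theta[(\partial_y\hat\theta)(G,G\theta)]$ is a polynomial in $G$ of degree at most $2K-1$.

Let $g_j=\sqrt n\,G\e_j$. These are independent standard Gaussian vectors in $\R^n$. Let $h_i=H^\top\e_i/\sqrt n$. It suffices to bound
\[
F=\sum_{i,j}\lambda_j\E R_{ij}^2,\qquad R_{ij}=(I-HG)_{ij}=\mathbf 1_{i=j}-\langle h_i,g_j\rangle .
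\]

\step{2. A telescoping identity.}
A \emph{path} of length $k\in\{0,\dots,K\}$ is a sequence $\gamma=(j_0,\dots,j_k)$ of distinct indices. Let $\gamma^-$ be $\gamma$ without its last index. Put $W_j=g_jg_j^\top-I_n$ and
\[
v_\gamma=W_{j_k}\cdots W_{j_1}g_{j_0},\qquad
\phi_\gamma=\begin{cases}1,&k=0,\\ \langle g_{j_k},v_{\gamma^-}\rangle,&k\ge1.\end{cases}
\]
Define $t_\gamma=(-1)^k\E\langle h_{j_0},v_\gamma\rangle$ and $c_\gamma=(-1)^k\E[R_{j_0j_k}\phi_\gamma]$. For $k=0$ we have $c_\gamma=1-t_\gamma$. For $k\ge1$ we have $\phi_\gamma g_{j_k}=v_\gamma+v_{\gamma^-}$, and hence $c_\gamma=t_{\gamma^-}-t_\gamma$.

Since the indices are distinct, the entries of $v_\gamma$ lie in the Gaussian chaos of order $2k+1$. They are therefore orthogonal to all polynomials of lower degree, and $t_\gamma=0$ when $k=K$. So every path of length $K$ satisfies
\begin{equation}\label{eq:telescope}
\sum_{k=0}^Kc_{(j_0,\dots,j_k)}=1 .
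\end{equation}

\step{3. A Bessel inequality.}
Let $N_k=\E|g_1|^{2k}=n(n+2)\cdots(n+2k-2)$, with $N_0=1$. We claim that
\begin{equation}\label{eq:bessel}
F\ \ge\ \sum_{\gamma=(j_0,\dots,j_k)}\frac{\lambda_{j_k}c_\gamma^2}{N_k}.
\end{equation}
Fix the endpoints $j_0=i$ and $j_k=j$. It is enough to show that the functions $\phi_\gamma/\sqrt{N_k}$, over paths from $i$ to $j$, have a Gram matrix of norm at most one. This is clear if $i=j$, since the only path has length zero.

Let $i\ne j$. If two paths have different index sets, then $\E\phi_\gamma\phi_{\gamma'}=0$, because some $W$ of mean zero appears exactly once. Now fix $\gamma$ of length $k$, and let $\gamma'$ range over paths with the same index set. View $\phi_\gamma$ as having $2k$ slots, one at each endpoint and two at each interior index. Its $k$ inner products form a perfect matching $\mu$ of the slots. Since $\E[(W_j)_{ab}(W_j)_{a'b'}]=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}$, the expectation $\E\phi_\gamma\phi_{\gamma'}$ is a sum over the $2^{k-1}$ identifications of the slots of $\gamma'$ with the slots of $\gamma$ at the same index. Each identification turns the inner products of $\gamma'$ into a second perfect matching $\mu'$, and contributes $n^{\mathrm{cyc}(\mu,\mu')}$. Here $\mathrm{cyc}$ counts the cycles in the union of the two matchings.

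Following $\mu'$ from the slot at $i$ recovers both $\gamma'$ and the identification. So no $\mu'$ occurs twice. By Wick's formula, the sum of $n^{\mathrm{cyc}(\mu,\mu')}$ over \emph{all} perfect matchings $\mu'$ is $\E|g_1|^{2k}=N_k$. The normalized Gram matrix is thus symmetric, with nonnegative entries and row sums at most one. This proves \eqref{eq:bessel}.

\step{4. Averaging over a random path.}
Let $s_0(j)=\lambda_j$, and let $s_\ell(j)=(1/\lambda_j+1/\tau_{\ell-1})^{-1}$ for $\ell\ge1$. By \eqref{eq:rec}, $\pi_\ell=s_\ell/r_\ell$ is a probability distribution. For $\ell\ge1$ it satisfies $\pi_\ell(j)\le\tau_{\ell-1}/r_\ell=1/d_{\ell-1}\le1/d_0$.

Draw independent $J_k\sim\pi_{K-k}$ for $k=0,\dots,K$. They are distinct with probability $\mathsf p\ge1-K(K+1)/(2d_0)$. Let $\pi(\gamma)$ be the probability that $(J_0,\dots,J_K)$ begins with $\gamma$. Averaging \eqref{eq:telescope} gives $\mathsf p\le\sum_\gamma\pi(\gamma)|c_\gamma|$. By Cauchy--Schwarz, \eqref{eq:bessel} and $N_k/n^k\le N_K/n^K$,
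\[
\mathsf p^2\le\frac{N_K}{n^K}\,F\,\mathcal E_K,\qquad
\mathcal E_K=\sum_{k=0}^K\ \sum_{j_0,\dots,j_k}\frac{n^k}{\lambda_{j_k}}\prod_{t=0}^k\pi_{K-t}(j_t)^2,
\]
where we have enlarged the last sum to all sequences, distinct or not. We have $\mathcal E_0=1/r_0$. Separating the first index and using induction,
\[
\mathcal E_K=\sum_j\pi_K(j)^2\Big(\frac1{\lambda_j}+n\mathcal E_{K-1}\Big)=\sum_j\frac{\pi_K(j)^2}{s_K(j)}=\frac1{r_K}.
\]
Finally, $\mathsf p^2\ge1-K(K+1)/d_0$ and $n^K/N_K\ge1-K(K-1)/n$. Both $\mathsf p^2$ and $n^K/N_K$ lie in $[0,1]$, and $d_0\le n$. So their product is at least $1-2K^2/d_0$.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

Put $\Delta=S-I$ and $b_\ell=d_\ell/n=\tau_{\ell+1}/\tau_\ell=r_{\ell+1}/r_\ell$, with $b_{-1}=0$. Besides \eqref{eq:mono}, we use the following facts, which are immediate from the definition of $D_\ell$:
\begin{equation}\label{eq:D}
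\tr D_\ell=d_\ell,\qquad b_{\ell-1}D_\ell\preceq D_{\ell-1}\preceq D_\ell\preceq I,\qquad
\E|(I-D_\ell)\theta|^2=\tau_\ell(d_\ell-\tr D_\ell^2).
\end{equation}

\subsection{Two algorithms and their implementation}\label{app:alg}

Both algorithms start at $\theta_0=0$. We write $e_\ell=\theta-\theta_\ell$, and we bring each algorithm to the form
\begin{equation}\label{eq:form}
e_0=\theta,\qquad e_{\ell+1}=(I-D_\ell)\theta-D_\ell z_\ell .
\end{equation}

\step{1. Gradient descent.}
By \eqref{eq:layer}, the weights \eqref{eq:opt} compute $\theta_{\ell+1}=\theta_\ell+\eta_\ell D_\ell Se_\ell$, where $\eta_\ell=1-\tau_\ell/\tau_{\ell-1}=1-b_{\ell-1}$. We claim that \eqref{eq:form}, or equivalently $\theta_{\ell+1}=D_\ell(\theta+z_\ell)$, holds with
\begin{equation}\label{eq:gd}
z_\ell=\eta_\ell\Delta e_\ell+(1-\eta_\ell)z_{\ell-1}.
\end{equation}
This is clear for $\ell=0$, where $\eta_0=1$. For $\ell\ge1$, use $D_\ell^{-1}=\eta_\ell I+(1-\eta_\ell)D_{\ell-1}^{-1}$ and induction:
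\[
D_\ell^{-1}\theta_{\ell+1}=\eta_\ell\theta_\ell+(1-\eta_\ell)(\theta+z_{\ell-1})+\eta_\ell(e_\ell+\Delta e_\ell)=\theta+z_\ell .
\]

\step{2. Approximate message passing.}
Let $u_0=y$ and
\begin{equation}\label{eq:ampdef}
\theta_{\ell+1}=D_\ell(\theta_\ell+G^\top u_\ell),\qquad u_{\ell+1}=y-G\theta_{\ell+1}+b_\ell u_\ell .
\end{equation}
Then \eqref{eq:form} holds with $z_\ell=G^\top u_\ell-e_\ell$. Since $u_\ell=Ge_\ell+b_{\ell-1}u_{\ell-1}$,
\begin{equation}\label{eq:amp}
z_\ell=\Delta e_\ell+b_{\ell-1}(z_{\ell-1}+e_{\ell-1}).
\end{equation}

\begin{lemma}\label{lem:implement}
A sparse $L$-layer transformer with $L-1$ scratch rows and $A_\ell=(\Sigma+\tau_\ell I)^{-1}$ can output $\langle\bar x,\theta_L\rangle$, where $\theta_L$ is given by \eqref{eq:ampdef}.
\end{lemma}

\begin{proof}
All linear combinations in this proof have deterministic coefficients. We construct vectors $q_\ell\in\mathcal V_\ell:=\mathrm{span}\{y,\ GD_kG^\top q_k:k<\ell\}$ and scalars $a_{\ell k}$ such that $\theta_\ell=\sum_{k<\ell}a_{\ell k}D_kG^\top q_k$ and $u_\ell\in\mathcal V_\ell$. The last two conditions hold for $\ell=0$. The $\tau_k$ are distinct, and $D_\ell D_k=(\tau_kD_k-\tau_\ell D_\ell)/(\tau_k-\tau_\ell)$. Therefore
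\[
\theta_{\ell+1}=\sum_{k<\ell}\frac{a_{\ell k}\tau_k}{\tau_k-\tau_\ell}D_kG^\top q_k+D_\ell G^\top q_\ell,
\qquad q_\ell:=u_\ell-\sum_{k<\ell}\frac{a_{\ell k}\tau_\ell}{\tau_k-\tau_\ell}q_k\in\mathcal V_\ell .
\]
Then $u_{\ell+1}\in\mathcal V_{\ell+1}$ by \eqref{eq:ampdef}, which completes the construction.

Now $B_\ell=D_\ell$. Suppose that before layer $\ell$ the context parts of the label and scratch rows span $\mathcal V_\ell$. Choose $V_\ell$ so that the layer applies \eqref{eq:layer} to a combination of rows with context part $q_\ell$, subtracts $a_{L\ell}$ times the result from the label row, and, if $\ell<L-1$, stores the result in an unused scratch row. This preserves the spanning property up to the last layer. The final query entry of the label row is $-\sum_\ell a_{L\ell}\langle\bar x,D_\ell G^\top q_\ell\rangle=-\langle\bar x,\theta_L\rangle$.
\end{proof}

\subsection{A Wick-ordered reference iteration}

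Let $\W$ be \emph{Wick ordering} in $G$. This is the linear map on polynomials that replaces each power $G_{aj}^k$ in a monomial by the monic Hermite polynomial of degree $k$ for $\N(0,1/n)$. It treats $\theta$ as a parameter. For scalar or vector polynomials in $(G,\theta)$ define
\[
\wi{p}{p'}=\E\langle\W p,\W p'\rangle,\qquad \wn{p}=\lt{\W p}.
\]
Distinct monomials in $G$ are orthogonal for this inner product. The rules we need are in Lemma~\ref{lem:wick}. Define
\[
p_0=\theta,\qquad p_{\ell+1}=(I-D_\ell)\theta-D_\ell Sp_\ell,\qquad
\tilde e_\ell=\W p_\ell,\quad \tilde u_\ell=\W(Gp_\ell),\quad \tilde z_\ell=\W(Sp_\ell).
\]
Then $(\tilde e,\tilde z)$ satisfies \eqref{eq:form} exactly. We show that it has the desired size and nearly satisfies \eqref{eq:amp}.

\begin{lemma}\label{lem:size}
For every $\ell\ge0$, we have $\lt{\tilde e_\ell}^2=\wn{p_\ell}^2\le \exp(2\ell^2/d_0)\,r_\ell$.
\end{lemma}

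\begin{proof}
Equality holds for $\ell=0$. Suppose that $\wn{p_\ell}^2\le c\,r_\ell$ with $c\ge1$. The two terms of $p_{\ell+1}$ are orthogonal, and $p_\ell$ has degree at most $2\ell$ in $G$. By \eqref{eq:D} and Lemma~\ref{lem:wick}(ii),
\[
\wn{p_{\ell+1}}^2\le\tau_\ell(d_\ell-\tr D_\ell^2)+c\,\tau_\ell\Big(1+\frac{2\ell}n\Big)(\tr D_\ell^2+2\ell+1)
\le c\Big(1+\frac{2\ell}n\Big)\Big(1+\frac{2\ell+1}{d_\ell}\Big)r_{\ell+1}.
\]
The two new factors have product at most $\exp((4\ell+1)/d_0)$.
\end{proof}

\begin{lemma}\label{lem:defect}
For $0\le\ell<L$,
\begin{equation}\label{eq:defect}
\tilde z_\ell=\Delta\tilde e_\ell+b_{\ell-1}(\tilde z_{\ell-1}+\tilde e_{\ell-1})+\chi_\ell,\qquad\text{where}\quad \lt{D_\ell^{1/2}\chi_\ell}\lesssim\sqrt{\tau_\ell}.
\end{equation}
\end{lemma}

\begin{proof}
For $\ell=0$ we have $\chi_0=0$. Let $\ell\ge1$, and write $\partial_{aj}=\partial/\partial G_{aj}$.

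\step{1. Two exact identities.}
For $s<\ell$, let $T_s=(-D_{\ell-1}S)\cdots(-D_{s+1}S)D_s$, so that $T_{\ell-1}=D_{\ell-1}$. The product rule gives
\[
\partial_{aj}p_\ell=-\sum_{s<\ell}T_s\big[\e_j(Gp_s)_a+G^\top\e_a(p_s)_j\big].
\]
Substitute this into Lemma~\ref{lem:wick}(i). Summing over $j$ for the first identity below, and over $a$ for the second, we get
\begin{align*}
G\tilde e_\ell&=\tilde u_\ell-\frac1n\sum_{s<\ell}\W\big[\tr(T_s)\,Gp_s+GT_s^\top p_s\big],\\
G^\top\tilde u_\ell&=\tilde z_\ell+\tilde e_\ell-\frac1n\sum_{s<\ell}\W\big[\tr(ST_s)\,p_s+T_s^\top Sp_s\big].
\end{align*}
The term with $\tr(T_{\ell-1})=d_{\ell-1}$ equals $-b_{\ell-1}\tilde u_{\ell-1}$. Collect the other terms of the sums into remainders:
\begin{equation}\label{eq:xi}
G\tilde e_\ell=\tilde u_\ell-b_{\ell-1}\tilde u_{\ell-1}+\xi_\ell,\qquad G^\top\tilde u_\ell=\tilde z_\ell+\tilde e_\ell+\xi'_\ell .
\end{equation}
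These identities also hold at $\ell=0$, with $\xi_0=0$ and $\xi_0'=0$.

\step{2. Bounding the remainders.}
We have $\wn{p_s}\lesssim\sqrt{r_s}$ by Lemma~\ref{lem:size}. By Lemma~\ref{lem:wick}(ii) and \eqref{eq:mono}, multiplication by $G$, by $D_tS$, and by $\e_j^\top S$ scales $\wn{\cdot}$ by at most a constant times $1$, $\sqrt{b_t}$, and $n^{-1/2}$, respectively.

First consider the terms with $T_s^\top=\pm(D_sS)\cdots(D_{\ell-2}S)D_{\ell-1}$. Since $r_sb_s\cdots b_{\ell-2}=r_{\ell-1}$,
\[
\frac1n\wn{GT_s^\top p_s}+\frac1n\wn{T_s^\top Sp_s}\lesssim\frac{\sqrt{r_{\ell-1}}}n=\sqrt{\frac{\tau_\ell}{d_{\ell-1}}}\lesssim\sqrt{\tau_\ell}.
\]
Next expand the traces as
\begin{align*}
\tr(ST_s)&=\pm\sum_j(D_s)_{jj}\ \e_j^\top S(D_{\ell-1}S)\cdots(D_{s+1}S)\e_j&&(s\le\ell-1),\\
\tr(T_s)&=\pm\sum_j(D_{\ell-1}D_s)_{jj}\ \e_j^\top S(D_{\ell-2}S)\cdots(D_{s+1}S)\e_j&&(s\le\ell-2).
\end{align*}
By the triangle inequality and $r_\ell\le r_{\ell-1}$, each has norm $\lesssim d_s\sqrt{r_{\ell-1}/(nr_{s+1})}$. By Lemma~\ref{lem:wick}(v), each trace term in the remainders then has norm
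\[
\lesssim\frac{d_s}n\sqrt{\frac{r_{\ell-1}\,r_s}{n\,r_{s+1}}}=\sqrt{b_s\tau_{\ell-1}}\le\sqrt{\tau_\ell}.
\]
Hence $\lt{\xi_\ell}+\lt{\xi'_\ell}\lesssim\sqrt{\tau_\ell}$.

\step{3. Combining the identities.}
Multiply the first identity in \eqref{eq:xi} by $G^\top$, and apply the second at $\ell$ and $\ell-1$. This gives the identity in \eqref{eq:defect} with
\[
\chi_\ell=-\xi'_\ell+b_{\ell-1}\xi'_{\ell-1}-G^\top\xi_\ell .
\]
The first two terms have norm $\lesssim\sqrt{\tau_\ell}$, because $b_{\ell-1}\sqrt{\tau_{\ell-1}}\le\sqrt{\tau_\ell}$. For the third, $\|D_\ell^{1/2}G^\top\|^2\le1+\|D_\ell^{1/2}\Delta D_\ell^{1/2}\|$, so $\|D_\ell^{1/2}G^\top\|$ is bounded in $L^4$ by Lemma~\ref{lem:op}. H\"older's inequality and \eqref{eq:hyper} give $\lt{D_\ell^{1/2}G^\top\xi_\ell}\lesssim\lt{\xi_\ell}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b) and (c)}

Let $(e,z)$ come from one of the two algorithms. Put $\epsilon=\epsilon_L$ for gradient descent and $\epsilon=1/d_0$ for message passing.

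\step{1. The reference iteration nearly solves both recursions.}
We claim that $(\tilde e,\tilde z)$ satisfies the recursion for $z_\ell$ up to an additive error $\chi'_\ell$ with $\lt{D_\ell^{1/2}\chi'_\ell}\lesssim\sqrt{\epsilon\,r_{\ell+1}}$. For \eqref{eq:amp} this is Lemma~\ref{lem:defect}, since $\tau_\ell=r_{\ell+1}/d_\ell$. For \eqref{eq:gd}, the error is
\[
\chi'_\ell=\chi_\ell+b_{\ell-1}(\Delta\tilde e_\ell+\tilde e_{\ell-1}).
\]
Let $\ell\ge1$. Lemma~\ref{lem:wick}(ii) gives $\lt{D_\ell^{1/2}\tilde z_s}\lesssim\sqrt{r_s}$ for $s\le\ell$. Solving \eqref{eq:defect} for $\Delta\tilde e_\ell$ then gives $\lt{D_\ell^{1/2}(\Delta\tilde e_\ell+\tilde e_{\ell-1})}\lesssim\sqrt{r_{\ell-1}}$. The claim follows from $b_{\ell-1}^2r_{\ell-1}=(d_{\ell-1}/d_\ell)\,r_{\ell+1}$.

\step{2. Stability.}
Let $\omega_\ell=\lt{D_\ell^{1/2}(z_\ell-\tilde z_\ell)}$, with $\omega_{-1}=\omega_{-2}=0$. By \eqref{eq:form}, we have $e_0=\tilde e_0$ and $e_\ell-\tilde e_\ell=-D_{\ell-1}(z_{\ell-1}-\tilde z_{\ell-1})$. So $\lt{e_\ell-\tilde e_\ell}\le\omega_{\ell-1}$. All these vectors are Gaussian polynomials of degree at most $2L+1$. H\"older's inequality, \eqref{eq:hyper}, and Lemma~\ref{lem:op} applied to $D_\ell^{1/2}\Delta D_{\ell-1}^{1/2}$ give
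\[
\lt{D_\ell^{1/2}\Delta(e_\ell-\tilde e_\ell)}\lesssim\sqrt{b_\ell}\,\omega_{\ell-1}.
\]
By \eqref{eq:D}, also $b_{\ell-1}\lt{D_\ell^{1/2}(z_{\ell-1}-\tilde z_{\ell-1})}\le\sqrt{b_{\ell-1}}\,\omega_{\ell-1}$. Subtracting the recursions, we obtain for both algorithms
\[
\omega_\ell\lesssim\sqrt{b_\ell}\,\omega_{\ell-1}+b_{\ell-1}\,\omega_{\ell-2}+\sqrt{\epsilon\,r_{\ell+1}} .
\]
Since $b_\ell r_\ell=r_{\ell+1}$ and $b_{\ell-1}^2r_{\ell-1}\le r_{\ell+1}$, induction gives $\omega_\ell\lesssim\sqrt{\epsilon\,r_{\ell+1}}$. Therefore
\begin{equation}\label{eq:close}
\lt{e_L-\tilde e_L}\lesssim\sqrt{\epsilon\,r_L}.
\end{equation}
With Lemma~\ref{lem:size} and $1/d_0\le\epsilon\le2$, this yields $\lt{e_L}^2\le(1+C_L\sqrt\epsilon)\,r_L$. This proves (b), and together with Lemma~\ref{lem:implement} it proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

Let $C=49C_1^2$, where $C_1\ge1$ is the constant in Lemma~\ref{lem:op}. In this proof only, $r_\ell,\tau_\ell,d_\ell,D_\ell$ refer to \eqref{eq:rec} with $n/C$ in place of $n$. This change lowers $d_0$ by a factor of at most $C$. Hence $L\le d_\ell\le n$ and $d_\ell r_\ell/n=r_{\ell+1}/C$.

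The derivation of \eqref{eq:form} and \eqref{eq:gd} used only $\eta_\ell=1-\tau_\ell/\tau_{\ell-1}$, so it still applies. Unrolling \eqref{eq:gd} gives $z_\ell=\sum_{s\le\ell}c_{\ell s}\Delta e_s$ with $c_{\ell s}=\tau_\ell(\tau_s^{-1}-\tau_{s-1}^{-1})\ge0$. Since $(\tau_s^{-1}-\tau_{s-1}^{-1})\sqrt{\tau_s}\le2(\tau_s^{-1/2}-\tau_{s-1}^{-1/2})$,
\begin{equation}\label{eq:avg}
\sum_{s\le\ell}c_{\ell s}\sqrt{r_s}\le2\sqrt{r_\ell}.
\end{equation}
Put $\beta_0=\theta$ and $\beta_s=(I-D_{s-1})\theta$. Then $\beta_s$ is independent of $G$, and $\E|\beta_s|^2\le r_s$. Also $e_0=\beta_0$, and $e_s=\beta_s-D_{s-1}z_{s-1}$ for $s\ge1$.

For fixed $\theta$, let $\|\cdot\|_t$ denote the $L^t$ norm over $G$. Set $t_\ell=2L/(\ell+1)$ and
\[
a_\ell=\big(\E_\theta\|D_\ell^{1/2}z_\ell\|_{t_\ell}^2\big)^{1/2},\qquad a_{-1}=0 .
\]
For $s\le\ell$ we have $t_\ell\le t_s$, and for $s\ge1$ we have $1/t_s=1/t_{s-1}+1/(2L)$. Apply Lemma~\ref{lem:op} with exponent $2L$ to $D_\ell^{1/2}\Delta\beta_s/|\beta_s|$ and to $D_\ell^{1/2}\Delta D_{s-1}^{1/2}$. H\"older's inequality gives
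\[
\|D_\ell^{1/2}\Delta e_s\|_{t_\ell}\le C_1\sqrt{d_\ell/n}\,\Big(|\beta_s|+\|D_{s-1}^{1/2}z_{s-1}\|_{t_{s-1}}\Big),
\]
where the last term is absent for $s=0$. Suppose that $a_{s-1}\le\frac25\sqrt{r_s}$ for all $s\le\ell$. Taking $L^2$ norms over $\theta$ and using \eqref{eq:avg},
\[
a_\ell\le C_1\sqrt{d_\ell/n}\cdot\tfrac75\cdot2\sqrt{r_\ell}=\tfrac25\sqrt{r_{\ell+1}} .
\]
By induction this holds for all $\ell<L$. Since $t_{L-1}=2$, we get $\lt{e_L}\le\lt{\beta_L}+a_{L-1}\le\frac75\sqrt{r_L}$, so $f\le2r_L$. The lower bound in the theorem is Theorem~\ref{thm:main}(a). \qed

\section{Proofs for near-minimizers, power laws and general weights}

\subsection{Proof of Theorem~\ref{thm:weights}}\label{app:weights}

For a matrix $B$ and a vector polynomial $q$, put $\Phi(B,q)=\sqrt n\,BSq$. Let $q_0=q_0^*=\theta$ and
\[
q_\ell=B_{\ell-1}S\cdots B_0S\theta,\qquad q^*_\ell=D_{\ell-1}S\cdots D_0S\theta .
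\]

\step{1. No cancellation against $q_\ell^*$.}
We claim that every matrix $B$ satisfies
\begin{equation}\label{eq:nocancel}
\wn{\Phi(B,q_\ell^*)}\ge\|B\|_F\,\wn{q_\ell^*}.
\end{equation}
The coordinates of $\theta$ are uncorrelated, so it suffices to prove this for $q=D_{\ell-1}S\cdots D_0S\e_j$. Multiplying the columns of $G$ by signs $\varsigma_1,\dots,\varsigma_d$ preserves $\wi\cdot\cdot$ and multiplies $(Sq)_i$ by $\varsigma_i\varsigma_j$. Hence the entries of $Sq$ are orthogonal, and $\wn{BSq}^2=\sum_i|B\e_i|^2\wn{(Sq)_i}^2$. The polynomial $q$ has nonnegative coefficients, so Lemma~\ref{lem:wick}(iv) gives \eqref{eq:nocancel}. In particular,
\begin{equation}\label{eq:top}
\wn{q_L^*}^2\ge r_0\prod_{\ell<L}\frac{\tr D_\ell^2}n=\rho_Lr_L .
\end{equation}

\step{2. The highest-degree part is nearly determined.}
Let $\hat\theta$ be the estimator of the given transformer, and let $\theta_L$ be given by \eqref{eq:ampdef}. Proposition~\ref{prop:lower} applies to their average. By the parallelogram law and Theorem~\ref{thm:main}(c),
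\[
\lt{\hat\theta-\theta_L}^2=2\lt{\theta-\hat\theta}^2+2\lt{\theta-\theta_L}^2-4\lt{\theta-\tfrac12(\hat\theta+\theta_L)}^2\lesssim(\delta+d_0^{-1/2})\,r_L .
\]
By \eqref{eq:close}, the same bound holds for $\lt{\theta-\hat\theta-\tilde e_L}^2$. Now project onto the chaos of order $2L$ in $G$. By \eqref{eq:words}, $\theta-\hat\theta$ projects to a multiple of $\W q_L$, while $\tilde e_L$ projects to $(-1)^L\W q_L^*$. With \eqref{eq:top}, this gives
\begin{equation}\label{eq:topclose}
\Dist(q_L,q_L^*)^2\lesssim(\delta+d_0^{-1/2})/\rho_L,
\end{equation}
where $\Dist$ between polynomials refers to $\wn\cdot$.

\step{3. Removing one factor.}
Fix $\ell<L$ and put $\mu=1/\|D_\ell\|_F$. Note that $\mu^2\ge1/n$ and $\mu^2\ge1/d$. We show that
\begin{equation}\label{eq:peel}
\Dist(q_\ell,q^*_\ell)+\Dist(B_\ell,D_\ell)\lesssim\varepsilon:=\Dist(q_{\ell+1},q^*_{\ell+1})+\sqrt\mu .
\end{equation}
We may assume that $\varepsilon$ is below a small constant depending on $L$. Then $n$ and $1/\mu$ are large, and $q_\ell\ne0$. Let $q$, $q^*$ and $D$ be $q_\ell$, $q^*_\ell$ and $D_\ell$ rescaled so that $\wn q=\wn{q^*}=\|D\|_F=1$. Thus $\|D\|\le\mu$. Lemma~\ref{lem:wick}(ii) and (iii) give, for every matrix $U$ and every $p$ of degree at most $2L$,
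\begin{equation}\label{eq:twosided}
\wn{\Phi(U,p)}\lesssim\|U\|_F\wn p,\qquad \|U\|_F^2\le2\wn{\Phi(U,q)}^2+C_L\|U\|^2 .
\end{equation}
By the definition of $\varepsilon$, some multiple $B$ of $B_\ell$ satisfies $\wn{\Phi(B,q)-\Phi(D,q^*)}\lesssim\varepsilon$. In particular $\wn{\Phi(B,q)}\lesssim1$.

We have no bound on $B$ yet, so we first remove its large singular values. Let $k=\lceil1/\mu\rceil\le d$, and let $\sigma$ be the $k$-th largest singular value of $B$. Let $\Pi$ and $\Pi'$ project onto its top $k$ left and right singular vectors. Since $B^\top B\succeq\sigma^2\Pi'$, \eqref{eq:twosided} gives
\[
1\gtrsim\wn{\Phi(B,q)}^2\ge\sigma^2\wn{\Phi(\Pi',q)}^2\ge\sigma^2(k-C_L)/2 .
\]
So $B'=(I-\Pi)B$ has $\|B'\|\le\sigma\lesssim\sqrt\mu$. Since $\wn{\Phi(B',q)}\le\wn{\Phi(B,q)}$, \eqref{eq:twosided} also gives $\|B'\|_F\lesssim1$. Next,
\[
\Phi(B',q)-\Phi(D,q^*)=(I-\Pi)\big[\Phi(B,q)-\Phi(D,q^*)\big]-\Phi(\Pi D,q^*)
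\]
has norm $\lesssim\varepsilon$, because $\|\Pi D\|_F\le\mu\sqrt k\lesssim\sqrt\mu$. Expanding the square of the left side with Lemma~\ref{lem:wick}(iii), we obtain
\[
\|B'\otimes q-D\otimes q^*\|^2\lesssim\varepsilon^2+\mu+1/n\lesssim\varepsilon^2
\]
in the Hilbert tensor product. Projecting the second factor onto the orthogonal complement of $q$ shows that $\Dist(q^*,q)\lesssim\varepsilon$.

After replacing $(B,q)$ by $(-B,-q)$ if necessary, we have $\wn{q-q^*}\lesssim\varepsilon$. By \eqref{eq:nocancel} and \eqref{eq:twosided},
\[
\|B-D\|_F\le\wn{\Phi(B,q)-\Phi(D,q^*)}+\wn{\Phi(B,q^*-q)}\lesssim\varepsilon\,(1+\|B-D\|_F).
\]
As $\varepsilon$ is small, $\|B-D\|_F\lesssim\varepsilon$. This proves \eqref{eq:peel}.

\step{4. Conclusion.}
For every $\ell<L$ we have $\tr D_\ell^2\ge\rho_Ld_0$, so $\mu\le d_0^{-1/2}/\rho_L$. Start from \eqref{eq:topclose} and apply \eqref{eq:peel} for $\ell=L-1,\dots,0$. This gives the stated bound for $\Dist(B_\ell,D_\ell)^2$. The theorem follows because $\Sigma^{1/2}A_\ell\Sigma^{1/2}=B_\ell^\top$ and $D_\ell$ is symmetric. \qed

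\subsection{Proof of Corollary~\ref{cor:power}}\label{app:power}

\step{1. Solving the recursion.}
Let $n\ge\zeta(\alpha)$, so that all $\tau_\ell\le1$. Write $d_\ell=\sum_{j\le d}(1+\tau_\ell j^\alpha)^{-1}=\kappa_\ell\,\tau_\ell^{-1/\alpha}$. Comparison with $\int_0^\infty(1+x^\alpha)^{-1}dx=\kappa$ gives $\kappa_\ell\le\kappa$. The terms with $j\le\tau_\ell^{-1/\alpha}$ are at least $1/2$. Since $d_\ell<n\le d/2$, this forces $\lfloor\tau_\ell^{-1/\alpha}\rfloor<d$. Hence $\kappa_\ell\ge1/4$ and $\tr D_\ell^2\ge\tau_\ell^{-1/\alpha}/8$. In particular $\rho_L\ge(8\kappa)^{-L}$.

The recursion now reads $r_{\ell+1}=\kappa_\ell(r_\ell/n)^\vartheta$. Since $\sum_{k<L}\vartheta^k=\alpha(1-\vartheta^L)$,
\begin{equation}\label{eq:solve}
r_L=r_0^{\vartheta^L}\Big(\prod_{\ell<L}\kappa_\ell^{\vartheta^{L-1-\ell}}\Big)n^{-(\alpha-1)(1-\vartheta^L)}\asymp n^{-(\alpha-1)(1-\vartheta^L)},
\end{equation}
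uniformly in $L$. Consequently $d_\ell=nr_{\ell+1}/r_\ell\asymp n^{1-\vartheta^{\ell+1}}$.

\step{2. Fixed depth.}
For fixed $L$, the last estimate gives $\epsilon_L\to0$. It also shows that $\tau_\ell^{-1/\alpha}\asymp d_\ell$ tends to infinity and is $o(d)$. So the Riemann sums $\kappa_\ell$ converge to $\kappa$, while $r_0\to\zeta(\alpha)$. Part (a) follows from \eqref{eq:solve} and Theorems~\ref{thm:main} and~\ref{thm:weights}.

\step{3. All depths.}
Let $L_0=\lceil\log\log n/\log(1/\vartheta)\rceil$, so that $n^{\vartheta^{L_0}}\le\exp(1)$. Since $d_0\asymp n^{1/\alpha}$, Theorem~\ref{thm:uniform} applies to all $L\le L_0$ once $n$ is large. Estimate \eqref{eq:solve} holds also with $n/C$ in place of $n$, which settles these depths.

For $L\ge L_0$, zero weights in the extra layers give $f^\star_{L,0}\le f^\star_{L_0,0}=O(n^{1-\alpha})$. Conversely, $f^\star_{L,0}$ is at least the Bayes risk. Given $G$, the posterior mean of $\theta$ is a linear function of $\theta$ of rank at most $n$. By the Eckart--Young theorem, the Bayes risk is at least $\sum_{n<j\le d}\lambda_j\ge n(2n)^{-\alpha}$. This proves (b). \qed

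\subsection{Proof of Theorem~\ref{thm:full}}\label{app:full}

Let $\Gamma=\frac1nZ_0MZ_0^\top$ and $K_\ell=(3^\ell-1)/2$. We have $Z_\ell=U_\ell Z_0$, where $U_0=I$ and
\[
U_{\ell+1}=U_\ell+\sum_{\text{heads}}PU_\ell\Gamma U_\ell^\top QU_\ell .
\]
Since $K_{\ell+1}=3K_\ell+1$, the matrix $U_\ell$ is a polynomial in the entries of $\Gamma$ of degree at most $K_\ell$. Those entries are quadratic in $(G,y)$. So the prediction is $\langle\bar x,\hat\theta\rangle$ with $\hat\theta$ of degree at most $2K$, and Proposition~\ref{prop:lower} gives the lower bound.

For the upper bound, consider $\theta_K$ from \eqref{eq:ampdef}. It is a polynomial of degree at most $K$ in $(S,G^\top y)$, hence in $\Gamma$, with no constant term. Its loss is at most $(1+C_K/\sqrt{d_0})r_K$ by Theorem~\ref{thm:main}(c). It remains to compute it with $L$ layers.

Suppose that the rows of $Z_\ell$ include each of the first $d+1$ rows of $Z_0$ multiplied by each monomial in $\Gamma$ of degree at most $K_\ell$. This holds for $\ell=0$. A head whose $P$ and $Q$ each have one nonzero entry can add any multiple of $\frac1n(v_1Mv_2^\top)v_3$ to any row, for any three rows $v_1,v_2,v_3$ of $Z_\ell$. These products supply all monomials of degree between $1$ and $3K_\ell+1$. In the first $L-1$ layers we store them in fresh scratch rows. In the last layer we add to the label row the combination whose query entry is $-\langle\bar x,\theta_K\rangle$. \qed

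\section{Auxiliary lemmas}

\subsection{Rules for Wick ordering}

\begin{lemma}\label{lem:wick}
Let $p,p'$ be $\R^d$-valued polynomials of degree at most $k$ in $G$, and let $B,B'$ be deterministic matrices of the same size with $d$ columns. Then:
\begin{enumerate}
\item[(i)] Every polynomial $g$ satisfies $G_{aj}\W g=\W(G_{aj}g+\frac1n\partial_{aj}g)$.
\item[(ii)] $\wn{Gp}^2\le(1+\frac kn)\wn p^2$ and $n\wn{BSp}^2\le\big(\|B\|_F^2+(k+1)\|B\|^2\big)(1+\frac kn)\wn p^2$.
\item[(iii)] $\big|n\wi{BSp}{B'Sp'}-\tr(B^\top B')\wi p{p'}\big|\le C_k\big(\|B\|\|B'\|+\frac1n\|B\|_F\|B'\|_F\big)\wn p\wn{p'}$.
\item[(iv)] If $p$ depends only on $G$ and has nonnegative coefficients, then $n\wn{(Sp)_i}^2\ge\wn p^2$ for every $i$.
\item[(v)] If $g$ is a scalar polynomial in $G$ alone, and $u$ is a vector polynomial, both of degree at most $k$ in $G$, then $\wn{gu}\le C_k\wn g\wn u$.
\end{enumerate}
\end{lemma}

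\begin{proof}
Part (i) is the three-term recurrence for Hermite polynomials.

The monomials $G^\beta$ are orthogonal, with $\wn{G^\beta}^2=\beta!\,n^{-|\beta|}$. So multiplication by $G_{aj}$ is adjoint to $\frac1n\partial_{aj}$. By Euler's identity, $\sum_{a,j}\wn{\partial_{aj}p}^2\le nk\wn p^2$. Adjointness also gives, for $\R^n$-valued $u,u'$,
\begin{align*}
\wi{Gp}{Gp'}&=\wi p{p'}+\frac1{n^2}\sum_{a,j,j'}\wi{\partial_{aj'}p_j}{\partial_{aj}p'_{j'}},\\
n\wi{BG^\top u}{B'G^\top u'}&=\tr(B^\top B')\wi u{u'}+\frac1n\sum_{a,a',j,j'}(B^\top B')_{jj'}\wi{\partial_{a'j'}u_a}{\partial_{aj}u'_{a'}}.
\end{align*}
Take $u=Gp$ and $u'=Gp'$, which have degree at most $k+1$. By Cauchy--Schwarz, the last terms in the two lines are at most $\frac kn\wn p\wn{p'}$ and $(k+1)\|B\|\|B'\|\wn u\wn{u'}$ in absolute value. This proves (ii) and (iii). For (iv), take $p'=p$ and $B=B'=\e_i^\top$. Both last terms are then nonnegative.

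For (v), a homogeneous polynomial of degree $t$ with symmetric coefficient tensor $T$ has squared norm $t!\,n^{-t}\E_\theta\|T\|_F^2$. The tensor of a product is the symmetrization of the tensor product, and symmetrization does not increase the norm. So $\wn{gu}^2\le\binom{s+t}{s}\wn g^2\wn u^2$ for homogeneous $g,u$ of degrees $s,t$. Summing over homogeneous parts gives (v).
\end{proof}

\subsection{Moment bounds}

By Gaussian hypercontractivity \citep[Chapter~5]{janson}, a scalar polynomial $g$ of degree at most $k$ in jointly Gaussian variables has $\|g\|_{L^4}\le3^{k/2}\|g\|_{L^2}$. The triangle inequality for $\sum_ju_j^2$ in $L^2$ extends this to vector polynomials:
\begin{equation}\label{eq:hyper}
(\E|u|^4)^{1/4}\le3^{k/2}\lt u .
\end{equation}

\begin{lemma}\label{lem:op}
There is an absolute constant $C_1\ge1$ with the following property. Let $B,B'$ be deterministic matrices with $d$ columns, with $\|B\|,\|B'\|\le1$ and $\|B\|_F^2,\|B'\|_F^2\le k$, where $\frac12\le k\le n$. Then for $1\le t\le8k$,
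\[
\big(\E\|B\Delta B'^\top\|^t\big)^{1/t}\le C_1\sqrt{k/n}.
\]
\end{lemma}

\begin{proof}
We use Corollary~2 of \citet{kl}. It implies that, for an absolute constant $c$, the sample covariance $\hat\Psi$ of $n$ independent $\N(0,\Psi)$ vectors satisfies
\[
\|\hat\Psi-\Psi\|\le c\max\Big\{\sqrt{\tfrac{\|\Psi\|\tr\Psi}{n}},\ \tfrac{\tr\Psi}n,\ \|\Psi\|\sqrt{\tfrac sn},\ \|\Psi\|\tfrac sn\Big\}
\]
with probability at least $1-\exp(-s)$, for every $s\ge1$. Stack $B$ and $B'$ into one matrix $U$, and take $\Psi=UU^\top$ and $\hat\Psi=USU^\top$. Then $\|\Psi\|\le2$ and $\tr\Psi\le2k$, and $B\Delta B'^\top$ is a block of $\hat\Psi-\Psi$. Integrating the tail bounds its $L^t$ norm by a constant times $\sqrt{(k+t)/n}+(k+t)/n$. This is at most a constant times $\sqrt{k/n}$.
\end{proof}

\end{document}
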